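# A SHORT PROOF OF POLICY GRADIENT CONVERGENCE IN THE LQR FROM ANY INITIAL POLICY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The purpose of this paper is to give a short proof of a theorem of Agazzi and Chen [1] on the Linear-Quadratic Regulator (LQR). The theorem says that policy gradient, alternated with increases of the discount factor, takes *any* linear policy to the undiscounted optimum. It comes with a polynomial step-size, a linear rate, and an explicit bound on the number of increases.

The laborious part of the known proofs is showing that a gradient step of explicit size preserves stability and lowers the cost. We obtain both facts from one observation: the cost at most doubles on an explicit ball of *complex* policies. Cauchy's estimates then bound all of its derivatives at once.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\varrho(\cdot)$ for the spectral radius, and $\preceq$ for the semidefinite order. The transpose of $X$ is $X^\intercal$, and its conjugate transpose is $X^\dagger$.

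### 1.1. Preliminaries and Background.

#### 1.1.1. *The Linear-Quadratic Regulator.*

The setting is that of [1]. The dynamics are $x_{t+1}=Ax_t+Bu_t$ with $(A,B)$ controllable, and the cost matrices $Q,R$ are positive definite. The random initial state $x_0\in\mathbb R^n$ has a finite, positive definite second moment $\Sigma_0=\mathbb E[x_0x_0^\intercal]$. We abbreviate
$$q=\lambda_{min}(Q),\qquad r=\lambda_{min}(R),\qquad \mu=\lambda_{min}(\Sigma_0).$$
A policy is a matrix $K$, real unless stated otherwise, acting by $u_t=Kx_t$. It is *stabilizing* if $\varrho(A+BK)<1$. For a discount factor $\gamma\in(0,1]$ and $M=A+BK$, put
$$P_K^\gamma=\sum_{t\ge0}\gamma^t(M^t)^\intercal(Q+K^\intercal RK)M^t,\qquad \Sigma_K^\gamma=\sum_{t\ge0}\gamma^tM^t\Sigma_0(M^t)^\intercal .$$
The cost of $K$ is
$$C_\gamma(K)=\mathbb E\sum_{t\ge0}\gamma^t\left(x_t^\intercal Qx_t+u_t^\intercal Ru_t\right)=\operatorname{Tr}(P_K^\gamma\Sigma_0).$$
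Since $\|M^t\|_F\ge\varrho(M)^t$, a term-by-term comparison gives
$$\frac{C_\gamma(K)}{\mu}\ \ge\ \operatorname{Tr}(P_K^\gamma)\ \ge\ q\sum_{t\ge0}\left(\gamma\varrho(M)^2\right)^t. \tag{1.1}$$
Thus a finite cost forces $\gamma\varrho(M)^2<1$. The converse holds because $(\sqrt\gamma M)^t$ then decays geometrically.

We take one classical fact from optimal control ([2, Section 4.1], applied to $(\sqrt\gamma A,\sqrt\gamma B)$). There is a policy $K_\gamma^*$ of finite cost such that
$$P_\gamma:=P^\gamma_{K_\gamma^*}\preceq P_K^\gamma\qquad\text{for every $K$ of finite cost,} \tag{1.2}$$
and $P_\gamma$ is the positive definite solution of the discounted Riccati equation. We write $\mathcal P=P_1$. By (1.2) and the series above,
$$P_\gamma\preceq P^\gamma_{K^*_{\gamma'}}\preceq P_{\gamma'}\qquad\text{for }\gamma\le\gamma'. \tag{1.3}$$

#### 1.1.2. *Cauchy's Estimates.*

The other result we quote combines Montel's theorem with Cauchy's estimates [13]. Suppose that a sequence of polynomials is bounded in modulus by $L$ on the disc $|z|<\delta$ and converges pointwise there to $f$. Then, on that disc,
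$$f(z)=\sum_{k\ge0}a_kz^k\qquad\text{with}\qquad |a_k|\le L\delta^{-k}. \tag{1.4}$$

### 1.2. Related Works.

Convergence from a stabilizing policy is due to Fazel, Ge, Kakade and Mesbahi [5]. Their descent step rests on a perturbation theory for $\Sigma_K$, and [1] imports that theory (Lemmas 16 through 23 of [5]). A second route [3] proves that the cost is coercive, differentiates the Lyapunov equations, and bounds the resulting terms over a sublevel set. Compactness shortens this route, as in the survey [6], but does not by itself give a polynomial step-size. Recent analyses such as [10] take local stability and smoothness as inputs from earlier work.

Increasing the discount factor in order to stabilize a system is also studied by Lamperski [9] for policy iteration. Perdomo, Umenberger and Simchowitz [11] and Zhao, Fu and You [14] treat model-free policy gradient. Work in [4] extends the idea to nonlinear policies, for gradient flow and without a bound on the number of stages.

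Several of our ingredients are known, and we reprove them for completeness. Lemmas 1 and 2 are the cost difference identity [7, 5] and gradient domination [5]. The passage from these to a linear rate is Polyak's [12]. Inequality (1.1) appears in [3, Lemma 3.7], and we use it as a stability margin in the manner of [1, Lemma 8]. Real versions of the Lyapunov argument in Lemma 3 are standard; [11] uses one to show that a small increase of $\gamma$ at most doubles the cost. Bounding Taylor coefficients by complex continuation is classical in perturbation theory [8], but we have not seen it used to obtain a policy gradient step-size.

### 1.3. Contributions.

- (*Descent from Boundedness*) We prove [1, Theorem 2] with an explicit step-size. Two short lemmas (Lemmas 3 and 4) replace the perturbation bound for $\Sigma_K$ and the separate bounds on $\|K\|$ and $\|\nabla C(K)\|$. No Hessian formula or coercivity argument is needed.
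- (*Arbitrary Initialization*) We deduce the main result [1, Theorem 3] with the same bound. Our version allows any $\Sigma_0\succ0$ and approximate solutions of the discounted problems.
- (*A Logarithmic Count*) As a supplement, we show that with exact solutions the number of discount updates is only logarithmic in $\mathcal P$.

We first treat a fixed discount factor (Section 2) and then let it vary (Section 3), which completes the proof. The supplement is in Section 4, and closing comments are in Section 5.

## 2. CONVERGENCE AT A FIXED DISCOUNT FACTOR

Replacing $(A,B,\gamma)$ by $(\sqrt\gamma A,\sqrt\gamma B,1)$ leaves $P_K^\gamma$, $\Sigma_K^\gamma$ and $C_\gamma$ unchanged and does not increase $\|B\|$. In the lemmas and proofs of this section we therefore take $\gamma=1$ and drop it from the notation.

### 2.1. Cost Comparison Lemmas.

A complex policy $K'$ generates a complex trajectory $(x_t,u_t)$ from the real state $x_0$. We define its truncated and total costs by
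$$S_T(K')=\mathbb E\sum_{t<T}\left(x_t^\dagger Qx_t+u_t^\dagger Ru_t\right),\qquad C(K')=\sup_T S_T(K').$$

**Definition 1.** Throughout this section, $K$ is a real policy with $C(K)\le c<\infty$. For a complex perturbation $\Delta$, we set
$$P=P_K,\qquad H=R+B^\intercal PB,\qquad E=RK+B^\intercal P(A+BK),$$
$$D=\Delta^\dagger E+E^\intercal\Delta+\Delta^\dagger H\Delta .$$

Completing the square shows that
$$D\succeq-E^\intercal H^{-1}E,\qquad\text{with equality at }\Delta=-H^{-1}E. \tag{2.1}$$

**Lemma 1.** (*Cost Difference*) *Let $K'=K+\Delta$ have trajectory $x_t$. Whether or not $K'$ is stabilizing,*
$$S_T(K')+\mathbb E\left[x_T^\dagger Px_T\right]=C(K)+\mathbb E\sum_{t<T}x_t^\dagger Dx_t .$$

*Proof of Lemma 1.* Expanding in $\Delta$ and using $P=Q+K^\intercal RK+(A+BK)^\intercal P(A+BK)$, we find
$$Q+K'^\dagger RK'+(A+BK')^\dagger P(A+BK')=P+D. \tag{2.2}$$
Evaluate both quadratic forms at $x_t$, sum over $t<T$, and take expectations. The terms in $P$ telescope. □

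The next two lemmas insert a lower bound and an upper bound for $D$ into this identity.

**Lemma 2.** (*Gradient Domination*) *We have $\nabla C(K)=2E\Sigma_K$ and*
$$r\mu\|K-K^*\|_F^2\ \le\ C(K)-C(K^*)\ \le\ \frac{\|\Sigma_{K^*}\|}{4r\mu^2}\|\nabla C(K)\|_F^2 .$$

*Proof of Lemma 2.* For real stabilizing $K'$, letting $T\to\infty$ in Lemma 1 gives
$$C(K')-C(K)=\operatorname{Tr}(D\Sigma_{K'}). \tag{2.3}$$
Stabilizing policies form an open set. On this set $\Sigma_{K'}$ is continuous, being the unique solution of the linear system $\Sigma=\Sigma_0+(A+BK')\Sigma(A+BK')^\intercal$. Hence (2.3) equals $2\operatorname{Tr}(\Delta^\intercal E\Sigma_K)+o(\|\Delta\|)$, which identifies the gradient.

Taking $K'=K^*$ and using (2.1) and $H\succeq rI$, we get
$$C(K)-C(K^*)\le\|\Sigma_{K^*}\|\,\|E\|_F^2/r.$$
Since $\Sigma_K\succeq\mu I$, we have $\|E\|_F\le\|\nabla C(K)\|_F/(2\mu)$, and the upper bound follows. For the lower bound, apply (2.3) with base point $K^*$. The gradient vanishes there, so $E=0$ and $D\succeq r\Delta^\intercal\Delta$. □

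**Lemma 3.** (*Doubling*) *Let $p=c/\mu$, $h=\|R\|+p\|B\|^2$ and $\delta=q/(5\sqrt{ph})$. Then $C(K+\Delta)\le2c$ for every complex $\Delta$ with $\|\Delta\|\le\delta$.*

*Proof of Lemma 3.* We have $q\le\|P\|\le p$ and $\|H\|\le h$. By (2.2), $P+D\succeq0$ for every $\Delta$. The equality case of (2.1) therefore gives $E^\intercal H^{-1}E\preceq P$, so $\|E\|^2\le ph$. For $\|\Delta\|\le\delta$ it follows that
$$\|D\|\le2\delta\sqrt{ph}+h\delta^2=\frac{2q}5+\frac{q^2}{25p}\le\frac q2 .$$
Thus $D\preceq Q/2$, and Lemma 1 yields $S_T(K+\Delta)\le c+\frac12S_T(K+\Delta)$ for every $T$. □

### 2.2. Convergence of Gradient Descent.

**Lemma 4.** (*Descent*) *If $0<\alpha\le\delta^2/(6c)$, then*
$$C\big(K-\alpha\nabla C(K)\big)\le C(K)-\frac\alpha2\|\nabla C(K)\|_F^2 .$$

*Proof of Lemma 4.* We may assume $g=\|\nabla C(K)\|_F>0$. Put $U=-\nabla C(K)/g$, so that $\|U\|\le1$. For complex $|z|<\delta$, let $(x_t,u_t)$ be the trajectory of $K+zU$, and consider the cost written *without* conjugation:
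$$f(z)=\sum_{t\ge0}\mathbb E\left[x_t^\intercal Qx_t+u_t^\intercal Ru_t\right].$$
Each term is a polynomial in $z$. For real $W\succeq0$ and complex $y$ we have $|y^\intercal Wy|\le y^\dagger Wy$, by the triangle inequality in the coordinates of $W^{1/2}y$. By Lemma 3, the series therefore converges absolutely, with all partial sums bounded by $2c$. Now (1.4) gives
$$f(z)=\sum_{k\ge0}a_kz^k,\qquad |a_k|\le2c\,\delta^{-k}.$$

For real $z$ we have $f(z)=C(K+zU)$, so $a_0=C(K)$ and $a_1=-g$. The bound on $a_1$ shows that $\alpha g\le\delta/3$, so the gradient step stays inside the disc. The bounds on the remaining coefficients give
$$f(\alpha g)-C(K)+\alpha g^2\ \le\ 2c\sum_{k\ge2}\left(\frac{\alpha g}\delta\right)^k\ \le\ \frac{3c\,\alpha^2g^2}{\delta^2}\ \le\ \frac{\alpha g^2}2 .$$
Since $f(\alpha g)=C(K-\alpha\nabla C(K))$, this is the claim. □

**Theorem 1.** *Let $\gamma\in(0,1]$ and $c=C_\gamma(K^{(0)})<\infty$. Let $K^{(k+1)}=K^{(k)}-\alpha\nabla C_\gamma(K^{(k)})$ with a constant step-size*
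$$0<\alpha\le\frac1{150}\left(\frac{q\mu}c\right)^2\frac1{\mu\|R\|+c\|B\|^2}.$$
*Then every iterate has cost at most $c$, and $K^{(k)}\to K_\gamma^*$. For any $\varepsilon>0$, we have $C_\gamma(K^{(k)})-C_\gamma(K_\gamma^*)\le\varepsilon$ as soon as*
$$k\ge\frac{\|\Sigma^\gamma_{K_\gamma^*}\|}{2\alpha\mu^2r}\log\frac{c-C_\gamma(K_\gamma^*)}\varepsilon .$$

*Proof of Theorem 1.* The bound on $\alpha$ is $\delta^2/(6c)$ written out. By induction, Lemma 4 applies at every step with the same $c$. Together with Lemma 2, it gives
$$C(K^{(k+1)})-C(K^*)\le\left(1-\frac{2\alpha r\mu^2}{\|\Sigma_{K^*}\|}\right)\left(C(K^{(k)})-C(K^*)\right).$$
The iteration count follows from $1-y\le e^{-y}$. The lower bound in Lemma 2 gives $K^{(k)}\to K^*$. □

This proves [1, Theorem 2]. The reciprocal of our largest step-size is a polynomial in $c$, $1/q$, $1/\mu$, $\|B\|$ and $\|R\|$. For a given $\alpha$, our iteration count is a quarter of the one stated there.

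## 3. CONVERGENCE TO THE UNDISCOUNTED OPTIMUM

We now turn to the main theorem. The recursion analysed in [1] sets $\gamma_j=\varrho(A+BK_j)^{-2}$ and $K_{j+1}=K^*_{\gamma_j}$. At exactly this discount factor $K_j$ has infinite cost, by (1.1), so gradient descent from $K_j$ requires a slightly smaller one. We therefore include a back-off factor $\theta$ as well as a tolerance $\varepsilon$. The recursion of [1] is the case $\theta=1$, $\varepsilon=0$.

> **Algorithm 1** Discount Iteration
>
> **Input:** any policy $K_0$, back-off $\theta\in(0,1]$, tolerance $\varepsilon\ge0$. Set $j\leftarrow0$.
>
> **while** $\varrho_j:=\varrho(A+BK_j)\ge1$ **do**
>
> $\qquad\gamma_j\leftarrow\theta/\varrho_j^2$
>
> $\qquad K_{j+1}\leftarrow$ any policy with $C_{\gamma_j}(K_{j+1})-C_{\gamma_j}(K^*_{\gamma_j})\le\varepsilon$
>
> $\qquad j\leftarrow j+1$
>
> **end while**
>
> Run gradient descent on $C_1$ from $K_j$, with a step-size as in Theorem 1.

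Define
$$\kappa=\frac{\operatorname{Tr}(\mathcal P)}{\lambda_{min}(Q)}\ge1,\qquad \theta_0=e^{1/\kappa}\,\frac{2\kappa-1}{2\kappa+1}.$$
The inequality $\log\frac{1+y}{1-y}>2y$ at $y=1/(2\kappa)$ shows that $\theta_0<1$.

**Theorem 2.** (*Main Theorem*) *Let $K_0$ be arbitrary and put $\gamma=1/\max(1,\varrho_0^2)$. Let $\theta_0<\theta\le1$ and $0\le\varepsilon\le q\mu/2$. For every positive integer*
$$N\ge\frac{\operatorname{Tr}(\mathcal P)}{\lambda_{min}(Q)}\log\gamma^{-1},$$
*Algorithm 1 reaches a stabilizing policy within $N$ passes of its loop. It then converges to the undiscounted optimal policy at the rate of Theorem 1. If $\theta<1$ and $\varepsilon>0$, each pass can be carried out by finitely many gradient steps from $K_j$, as counted in Theorem 1.*

*Proof of Theorem 2.* Consider pass $j$, and let $P=P^{\gamma_j}_{K_{j+1}}$. By (1.2) we have $P-P_{\gamma_j}\succeq0$, so $\mu\operatorname{Tr}(P-P_{\gamma_j})\le\varepsilon$. By (1.1) and (1.3),
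$$\frac1{1-\gamma_j\varrho_{j+1}^2}\le\frac{\operatorname{Tr}(P)}q\le\frac{\operatorname{Tr}(\mathcal P)+\varepsilon/\mu}q\le\kappa+\frac12 .$$
This rearranges to $\gamma_j\varrho_{j+1}^2\le\theta_0e^{-1/\kappa}$. Since $\gamma_j=\theta/\varrho_j^2$ and $\theta>\theta_0$, we obtain
$$\varrho_{j+1}^2<e^{-1/\kappa}\varrho_j^2. \tag{3.1}$$
If $N$ passes are made, then $\varrho_N^2<e^{-N/\kappa}\gamma^{-1}\le1$, and the loop ends.

The policy that leaves the loop has finite undiscounted cost, so Theorem 1 applies to the last line of the algorithm. If $\theta<1$, then $\gamma_j\varrho_j^2<1$. Hence $C_{\gamma_j}(K_j)<\infty$, and Theorem 1 applies to pass $j$ as well. □

**Remark 3.1.** *The theorem holds for every $K_0$, and hence for a random initialization with any distribution. It covers the borderline case $\varrho_j=1$, in which our loop makes a further pass within the same bound.*

## 4. A LOGARITHMIC COUNT OF THE DISCOUNT UPDATES

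This section is not needed for the main theorem. Remark 3.2 of [1] describes the bound on $N$ as pessimistic. Using $\det P_\gamma$ as a potential, we show that its linear dependence on $\mathcal P$ can be made logarithmic.

**Proposition 3.** *Let $\theta=1$, $\varepsilon=0$ and $\varrho_0\ge1$. The number of passes made by Algorithm 1 is at most*
$$1+\log_2\varrho_0+\log_2\frac{\det\mathcal P}{\det Q}.$$

*Proof of Proposition 3.* Suppose that passes $0,\dots,N$ are made. By (3.1), $\gamma_0<\dots<\gamma_N\le1$. Put $\gamma_{-1}=0$ and $d_j=\gamma_j-\gamma_{j-1}$. At discount factor zero we set $P_0=Q$ and $P_K^0=Q+K^\intercal RK$, so that $P_0\preceq P_K^0$ and $P_0\preceq P_\gamma$.

Fix $0\le j<N$ and let $K=K_{j+1}$, which equals $K^*_{\gamma_j}$ by Lemma 2. Let $v$ be an eigenvector of $A+BK$ whose eigenvalue has modulus $\varrho_{j+1}=\gamma_{j+1}^{-1/2}$. For $0\le\gamma\le\gamma_j$,
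$$v^\dagger P_\gamma v\le v^\dagger P_K^\gamma v=\frac{v^\dagger(Q+K^\intercal RK)v}{1-\gamma/\gamma_{j+1}},$$
with equality at $\gamma=\gamma_j$. By (1.3), all eigenvalues of $P_{\gamma_{j-1}}^{-1}P_{\gamma_j}$ are at least $1$, so their product is at least the largest of them. Therefore
$$\frac{\det P_{\gamma_j}}{\det P_{\gamma_{j-1}}}\ge\frac{v^\dagger P_{\gamma_j}v}{v^\dagger P_{\gamma_{j-1}}v}\ge\frac{d_j+d_{j+1}}{d_{j+1}}\ge2\sqrt{\frac{d_j}{d_{j+1}}}.$$
Multiplying over $0\le j<N$ and using $d_0=\varrho_0^{-2}$ and $d_N\le1$, we conclude that
$$\frac{\det\mathcal P}{\det Q}\ge2^N\sqrt{\frac{d_0}{d_N}}\ge\frac{2^N}{\varrho_0}.$$
Taking logarithms bounds the number $N+1$ of passes as claimed. □

## 5. DISCUSSION AND CONCLUSION

We have derived the theorem of [1] from one telescoping identity and one geometric series. A lower bound on $D$ in the identity gives gradient domination. An upper bound on $D$ keeps the cost bounded on a complex ball, and Cauchy's estimates turn this into a descent step. The series (1.1) then counts the discount updates.

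**Future Work.** As in [1], gradients are exact here, and the length of each pass is bounded in terms of its starting cost. That cost can be large when $\theta$ is close to $1$; more cautious updates, with bounds on the total work, are given in [11, 14]. It would be interesting to know whether the logarithmic count of Proposition 3 survives under those updates and with sampled gradients.
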